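\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dx}{\mathrm{d}\x}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Limits on the Gain from Reusing Samples along Monotone Sequences of Intermediate States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Free energy differences are usually accumulated over a sequence of intermediate states, and each sample point can be used for more than one step. We determine how much such reuse can gain, for independent sample points and monotone sequences. In a monotone sequence, the energy differences between adjacent states are all ordered along one coordinate, as for linear interpolation with any spacing, enveloping distributions, and the variationally derived intermediates. Let $\rho<1$ bound the overlap of adjacent states, expressed as odds. We prove that the least large-sample variance of any estimator based on energy differences lies between $1-\rho$ and $\min\{2,(1+\rho)/(1-\rho)\}$ times the sum of the step-wise Bennett variances. This holds for every system, number of states, and allocation of samples, and both constants are optimal for every $\rho$. If $n$ sample points may be placed freely on a continuous monotone path of total variation length $L>1$, the least variance lies between $(L-1)^2/(2n)$ and $4(2L+1)^2/n$.
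\end{abstract}

\maketitle

\section{Introduction}

Equilibrium free energy calculations connect two states of interest by a sequence of intermediates and sample each of them. The step between two adjacent states is commonly evaluated with the Bennett acceptance ratio (BAR) \cite{Bennett,MengWong}. If every step has its own sample points, the step-wise variances add up. Their sum is the conventional error estimate.

Generating a sample point costs far more than evaluating it in another Hamiltonian, so sample points are reused. They may serve both adjacent steps or, as in multistate BAR (MBAR) \cite{Shirts}, all steps at once. Reinhardt and Grubm\"uller \cite{RG} asked what can be gained by accounting for the resulting correlations. In their one-dimensional tests, reuse hardly improved the variationally derived intermediates (VI) \cite{VI}, and a correlated estimator (cBAR) improved on BAR by only 1--2\,\%. Marked gains required intermediates of a different shape (cVI). It remained open how large the gain from reuse can be for other systems, for longer sequences, and for the best possible estimator.

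The best large-sample variance is known to be that of MBAR \cite{GVW,Kong,Shirts}, but its formula involves the overlaps of all pairs of states. Micaletto \cite{Micaletto} recently expressed it as the effective resistance of a network and derived finite-sample bounds. He also bounded this resistance by sums over adjacent pairs, with correction factors that depend on the non-adjacent states. Such factors cannot be avoided for arbitrary sequences.

Here, we show that adjacent overlaps suffice if the sequence is monotone, i.e., if the energy differences between adjacent states are all ordered along one coordinate. For independent sample points and a given bound on these overlaps, we obtain the exact range of the ratio between the best attainable variance and the conventional error estimate (Theorem~\ref{thm:main}). Its lower end is the sharp limit on the gain from reuse. We then allow the states to be placed freely on a long monotone path, and show that the length of the path in total variation determines the best variance up to a universal factor (Theorem~\ref{thm:length}).

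\section{Theory}

Consider states $s=0,\dots,N$ with finite Hamiltonians $H_s(\x)$, in units of $k_BT$, and densities $p_s=e^{-H_s}/Z_s$. From state $s$ we draw $n_s>0$ sample points, all independent, to estimate $\Delta G=-\ln(Z_N/Z_0)$. Averages in state $s$ are denoted by $\av{\cdot}_s$.

We call the sequence \emph{monotone} if there is a real function $\xi(\x)$ such that every difference $H_s-H_{s+1}$ is a nondecreasing function of $\xi$. This is the monotone likelihood ratio property \cite{Karlin}. Below, ``increasing'' and ``decreasing'' refer to $\xi$ and are meant in the weak sense. No assumption is made on the dimension of $\x$ or on the distribution of $\xi$.

Examples are the linear interpolation $(1-\lambda)H_0+\lambda H_N$ and the exponential interpolations \cite{Christ,Blondel}
\begin{equation}
-\frac1q\ln\left[(1-\lambda)e^{-qH_0}+\lambda e^{-qH_N}\right],\quad q>0,
\end{equation}
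both with $\xi=H_0-H_N$ and any increasing values of $\lambda$. The VI are monotone as well. With $\Delta_s=H_{s+1}-H_s$, their defining equations \cite{VI,RG} have the form $\alpha e^{q\Delta_{s-1}}+\alpha' e^{-q\Delta_s}=1$, with constants $\alpha,\alpha'>0$ and $q=2$ or $q=-1$. Each $\Delta_s$ therefore grows with $\Delta_{s-1}$.

We write $P_s=n_sp_s$ and $P\|Q=PQ/(P+Q)$. The overlap of two adjacent states and the large-sample variance of BAR between them \cite{Bennett} are
\begin{equation}
\Omega_s=\int P_s\|P_{s+1}\,\dx,\qquad
v_s=\frac1{\Omega_s}-\frac1{n_s}-\frac1{n_{s+1}}.
\end{equation}
The conventional error estimate is $B=\sum_{s=0}^{N-1}v_s$. We express the overlaps as odds,
\begin{equation}
\rho_s^+=\frac{\Omega_s}{n_s-\Omega_s},\qquad
\rho_s^-=\frac{\Omega_{s-1}}{n_s-\Omega_{s-1}}.
\end{equation}
For equal sample sizes, these range from 0 for disjoint to 1 for identical states.

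\subsection{The least attainable variance}

Define
\begin{equation}
V=\sup_h\Big\{2\av{h}_N-2\av{h}_0-\sum_{s=0}^N n_s\Var_s h\Big\},
\label{eq:V}
\end{equation}
where $h(\x)$ runs over bounded functions. This is the information bound for all estimators that use only the sample points and the differences between the Hamiltonians, which include BAR, cBAR and MBAR. Indeed, adding $\epsilon h$ to every Hamiltonian leaves such an estimator unchanged as a function of the sample points. At $\epsilon=0$, $\Delta G$ changes at the rate $\av{h}_N-\av{h}_0$, and the Fisher information is $\sum_s n_s\Var_s h$. Equation~(\ref{eq:V}) is the largest of the resulting Cram\'er--Rao bounds. It is attained by MBAR when all $n_s$ grow in proportion \cite{GVW,Kong,Shirts}. All variances of estimators below refer to this limit.

We use Eq.~(\ref{eq:V}) for any positive integrable functions $P_s$, with $n_s=\int P_s\,\dx$, and write $V(P_0,\dots,P_N)$. It does not increase if one $P_s$ is multiplied by a constant $\Lambda\ge1$, and it is divided by $\Lambda$ if all are.

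Completing squares in constants $c_0,\dots,c_N$ gives
\begin{align}
R&:=V+\frac1{n_0}+\frac1{n_N}=\max_c\,\{2(c_N-c_0)-E(c)\},\label{eq:R}\\
E(c)&=\min_h\int\sum_s P_s\,(c_s-h)^2\,\dx .\label{eq:E}
\end{align}
The minimum is attained at $h_c=\sum_s c_sP_s/S_N$, where $S_s=P_0+\dots+P_s$. Thus $R$ is the resistance between the end states in a network with conductances $\int P_sP_t/S_N\,\dx$, as found in Ref.~\cite{Micaletto}. For $N=1$, this gives $V=v_0$.

Upper bounds follow from any functions $\psi_s$ with $\av{\psi_s}_s=0$ and $\sum_sP_s\psi_s=p_N-p_0$. The bracket in Eq.~(\ref{eq:V}) then equals $\sum_s n_s[2\Cov_s(\psi_s,h)-\Var_sh]$, so that
\begin{equation}
V\le\sum_s n_s\av{\psi_s^2}_s .
\label{eq:upper}
\end{equation}

Let $V_{\rm BAR}$ be the variance of the sum of the step-wise BAR estimates when all points of each intermediate are used for both of its steps.

\begin{theorem}\label{thm:main}
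Let the sequence be monotone.

(a) If $\rho_s^\pm\le\rho<1$ for all $s$, then
\begin{equation}
(1-\rho)B\le V\le V_{\rm BAR}\le\min\Big\{2,\frac{1+\rho}{1-\rho}\Big\}B .
\label{eq:main}
\end{equation}
For each $\rho\in(0,1)$, the two constants are the infimum and the supremum of $V/B$ over all such sequences, of any length, with $B>0$. The infimum is the same for linear interpolations with equal sample sizes and arbitrary spacing.

(b) Without any bound on the overlaps, let $\Lambda_0,\dots,\Lambda_{N-1}\ge1$ be numbers with
\begin{equation}
\Lambda_s\ge1+\rho_s^-\Lambda_{s-1},\qquad
\Lambda_{s-1}\ge1+\rho_s^+\Lambda_s
\label{eq:Lambda}
\end{equation}
for $0<s<N$. Then
\begin{equation}
V\ge\sum_{s=0}^{N-1}\frac{v_s}{\Lambda_s}.
\label{eq:local}
\end{equation}
\end{theorem}

The lower bound in (a) is the case $\Lambda_s=1/(1-\rho)$ of (b). We first prove (b), then the upper bounds. Optimality of the constants follows from the test systems of the next section.

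\subsection{Lower bound}

We remove the states one at a time, starting from the end. The main step shows that the resistance cannot increase when the last state is replaced by a copy of its predecessor, weighted so as to preserve their overlap. The copy is then absorbed into the predecessor as additional sample points. This requires two lemmas. The first rests on a standard monotonicity argument \cite{Karlin}.

\begin{lemma}\label{lem:order}
For a monotone sequence, the maximizer in Eq.~(\ref{eq:R}) satisfies $c_0\le c_1\le\dots\le c_N$.
\end{lemma}

\begin{proof}
The maximizer has $c_N-c_0=R>0$ and $c_s=\av{h_c}_s$ for $0<s<N$. Fix its two end values, and consider the map that replaces all interior entries $c_s$ of a vector by $\av{h_c}_s$. Since all $P_s$ are positive, this map is a contraction in the maximum norm.

It also preserves nondecreasing vectors. By Chebyshev's inequality, reweighting with an increasing factor does not lower the mean of an increasing function. Applied to the weights $P_s/S_N$ on the index $s$, this shows that $h_c$ is increasing. Applied to $\xi$, it shows that $\av{h_c}_s$ is nondecreasing in $s$. Moreover, $c_0\le h_c\le c_N$. Iterating the map from a nondecreasing vector proves the claim.
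\end{proof}

The second lemma is proved in Appendix~A.

\begin{lemma}\label{lem:key}
Let $a,b>0$, $m=1+a+b$, and
\begin{equation}
\tau(y,z)=\frac{1+ay}{(1+ay)(1-z)+(1+b)z(1-y)} .
\end{equation}
Let $y$ be decreasing and $z$ increasing, both with values in $(0,1)$. Suppose that, under some probability distribution, $\bar y=\av{y}\le b/m$ and $\bar z=\av{z}\le a/m$. Then
\begin{align}
\av{z\,\tau(y,z)}&\le\bar z,\label{eq:key1}\\
\av{z\,\tau(y,z)\,G}&\le\av{\bar z\,\tau(y,\bar z)\,G}\label{eq:key2}
\end{align}
for every bounded decreasing function $G\ge0$.
\end{lemma}

For $0<s<N$, we apply Lemma~\ref{lem:key} in state $s$, with $a=\Lambda_{s-1}-1$, $b=\Lambda_s-1$, and
\begin{equation}
y=\frac{S_{s-1}}{S_{s-1}+\Lambda_{s-1}P_s},\qquad
z=\frac{P_{s+1}}{P_s+P_{s+1}} .
\end{equation}
As the sequence is monotone, $y$ is decreasing and $z$ is increasing. Since $S_s/P_s=(1+ay)/(1-y)$ and $\bar z=\Omega_s/n_s=\rho_s^+/(1+\rho_s^+)$,
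\begin{align}
S_s\|(\Lambda_sP_{s+1})&=\Lambda_sP_s\,z\,\tau(y,z),\label{eq:par1}\\
S_s\|(\Lambda_s\rho_s^+P_s)&=\Lambda_sP_s\,\bar z\,\tau(y,\bar z).\label{eq:par2}
\end{align}
The second condition in Eq.~(\ref{eq:Lambda}) is equivalent to $\bar z\le a/m$.

To verify the condition on $\bar y$, we show by induction that
\begin{equation}
\int S_s\|(\Lambda_sP_{s+1})\,\dx\le\Lambda_s\Omega_s .
\label{eq:pooled}
\end{equation}
For $s=0$, this holds because $S_0\le\Lambda_0P_0$. If it holds for $s-1$, then, in state $s$,
\begin{equation}
\bar y\le\frac{\Omega_{s-1}}{n_s}=\frac{\rho_s^-}{1+\rho_s^-}\le\frac bm
\end{equation}
by the first condition in Eq.~(\ref{eq:Lambda}). Lemma~\ref{lem:key} therefore applies, and Eqs.~(\ref{eq:key1}) and (\ref{eq:par1}) give Eq.~(\ref{eq:pooled}) for $s$. Hence the lemma applies in every interior state.

Next, for $0\le s<N$, let
\begin{equation}
W_s=V(P_0,\dots,P_s,\Lambda_sP_{s+1}).
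\end{equation}
For $s\ge1$, compare the two monotone sequences $(P_0,\dots,P_s,Q)$ with
\begin{equation}
Q=\Lambda_sP_{s+1}\qquad\text{and}\qquad Q=\Lambda_s\rho_s^+P_s .
\end{equation}
Let $c$ be the maximizer of Eq.~(\ref{eq:R}) for the second sequence, and set $\tilde c=\sum_{t\le s}c_tP_t/S_s$. By Lemma~\ref{lem:order} and its proof, $\tilde c$ is increasing and at most $c_{s+1}$. Thus $G=(c_{s+1}-\tilde c)^2$ is bounded and decreasing. For either choice of $Q$, Eq.~(\ref{eq:E}) reads
\begin{equation}
E(c)=\int\Big[\sum_{t\le s}P_t(c_t-\tilde c)^2+(S_s\|Q)\,G\Big]\dx .
\end{equation}
By Eqs.~(\ref{eq:key2}), (\ref{eq:par1}) and (\ref{eq:par2}), $E(c)$ is no larger for the first sequence than for the second. The first sequence therefore has at least the resistance of the second.

In the second sequence, the last two states have the same density. By Eq.~(\ref{eq:V}) and the second condition in Eq.~(\ref{eq:Lambda}), its value of $V$ is
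\begin{equation}
V\big(P_0,\dots,P_{s-1},(1+\Lambda_s\rho_s^+)P_s\big)\ge W_{s-1}.
\end{equation}
The comparison of the resistances thus yields
\begin{equation}
W_s+\frac1{\Lambda_sn_{s+1}}\ge W_{s-1}+\frac1{\Lambda_s\rho_s^+n_s}.
\end{equation}
Because $1/(\rho_s^+n_s)=1/\Omega_s-1/n_s$, this is
\begin{equation}
W_s\ge W_{s-1}+v_s/\Lambda_s .
\end{equation}
Finally, $W_0\ge V(\Lambda_0P_0,\Lambda_0P_1)=v_0/\Lambda_0$ and $V\ge W_{N-1}$. Summation over $s$ proves Eq.~(\ref{eq:local}).

\subsection{Upper bound}

Let $z_s=P_{s+1}/(P_s+P_{s+1})$ and $\phi_s=z_s/\Omega_s$, with $\phi_{-1}=\phi_N=0$. Then $\av{\phi_s}_s=1/n_s$ and $\av{\phi_s}_{s+1}=1/\Omega_s-1/n_{s+1}$, so that
\begin{equation}
\sum_{t=s}^{s+1}P_t\,\big(\phi_s-\av{\phi_s}_t\big)=p_{s+1}-p_s .
\label{eq:bennett}
\end{equation}
To leading order and up to sign, the error of BAR for step $s$ is the sum of the centered values of $\phi_s$ over both sample sets \cite{Bennett,MengWong}. Hence
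\begin{equation}
V_{\rm BAR}=\sum_{s=0}^N n_s\Var_s(\phi_{s-1}+\phi_s),
\end{equation}
and Eqs.~(\ref{eq:upper}) and (\ref{eq:bennett}) give $V\le V_{\rm BAR}$.

Integrating Eq.~(\ref{eq:bennett}) against $\phi_s$ gives $v_s=n_s\Var_s\phi_s+n_{s+1}\Var_{s+1}\phi_s$. It follows that $V_{\rm BAR}\le2B$ and that
\begin{equation}
V_{\rm BAR}=B+2\sum_{s=1}^{N-1}n_s\Cov_s(\phi_{s-1},\phi_s).
\end{equation}
Each term of this sum is at most $1/n_s$, because
\begin{equation}
\Cov_s(z_{s-1},z_s)\le\av{1-z_{s-1}}_s\av{z_s}_s=\frac{\Omega_{s-1}\Omega_s}{n_s^2}.
\end{equation}
The bound on the overlaps means $\Omega_s\le\frac{\rho}{1+\rho}\min\{n_s,n_{s+1}\}$, which implies
\begin{equation}
\frac1{n_s}+\frac1{n_{s+1}}\le\frac{2\rho}{1-\rho}\,v_s .
\end{equation}
Summing over $s$ gives $V_{\rm BAR}\le B(1+\rho)/(1-\rho)$ and completes Eq.~(\ref{eq:main}). As all $\phi_s$ are increasing, the covariances are nonnegative, so we also have $V_{\rm BAR}\ge B$.

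\subsection{Continuous paths}

The lower bound in Eq.~(\ref{eq:main}) becomes weak for densely spaced states. One might therefore hope for a large gain from placing many states on a path and reusing all sample points. The next result excludes this for long paths, where the length is measured with the total variation distance $\frac12\int|p-p'|\,\dx$.

\begin{theorem}\label{thm:length}
Let $p_\lambda$, $0\le\lambda\le1$, be a path of positive densities that is continuous in total variation, with finite length $L>1$. Let $p_{\lambda'}/p_\lambda$ be increasing in a common $\xi$ whenever $\lambda'>\lambda$. For every distribution of $n$ sample points over states of the path,
\begin{equation}
V\ge\frac{(L-1)^2}{2n}.
\end{equation}
BAR on $\lceil2L\rceil$ steps of equal length, without any reuse, has a variance of at most $4(2L+1)^2/n$.
\end{theorem}

\begin{proof}
We may assume that $\xi$ has no atoms. Otherwise, ties are broken with an independent uniform coordinate. This does not change $V$, because averaging $h$ over that coordinate preserves its means and does not raise its variances.

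Parametrize the path by its length $\ell\in[0,L]$, so that it has unit speed for almost every $\ell$. Let $F_\ell$ be the distribution function of $\xi$. For $\ell'>\ell$, the difference $F_\ell(t)-F_{\ell'}(t)$ is a concave function of $F_\ell(t)$, since its slope is $1-p_{\ell'}/p_\ell$. It vanishes at both ends, and its maximum is the distance between the two states. It is therefore at least this distance times $\min\{F_\ell,1-F_\ell\}$. As $F_\ell(t)$ is Lipschitz in $\ell$, for every $t$ and almost every $\ell$,
\begin{equation}
-\partial_\ell F_\ell(t)\ge\min\{F_\ell(t),1-F_\ell(t)\}.
\label{eq:speed}
\end{equation}

Let $t_\ell$ be the smallest median of $F_\ell$, which is nondecreasing in $\ell$, and let $h=\int_0^L\mathbf 1\{\xi>t_\ell\}\,\mathrm d\ell$. Integrating Eq.~(\ref{eq:speed}) at $t=t_{\ell\pm r}$ shows that, in state $\ell$, each of the events $h>\ell+r$ and $h<\ell-r$ has probability at most $e^{-r}/2$. Consequently, $\Var_\ell h\le2$ in every state, $\av h_0\le1/2$, and $\av h_L\ge L-1/2$. Inserting the best multiple of $h$ into Eq.~(\ref{eq:V}) gives the lower bound.

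For the upper bound, let $N=\lceil2L\rceil$, and let each step use $n/(2N)$ points of its own in each of its two states. Adjacent states satisfy $\int\min\{p_s,p_{s+1}\}\dx\ge1/2$, so that $\Omega_s\ge n/(8N)$ and $v_s\le4N/n$. The total variance is at most $4N^2/n$.
\end{proof}

\section{Test Systems}

Two solvable systems show that the constants in Theorem~\ref{thm:main}(a) are optimal. Both use $n_s=n$ for all states. Their densities vanish in parts of the configuration space, but they are limits, in total variation, of monotone sequences with finite Hamiltonians. The conductances are continuous under such limits, and the limiting networks are connected, so $V$, $B$ and $\rho_s^\pm$ converge. Starting from a slightly smaller $\rho$ keeps the approximating sequences within the prescribed bound.

\emph{Nested states.} Take configurations $i=0,\dots,N$, and let $p_0$ give probability $\rho^s$ to the set $\{i\ge s\}$. Let $p_s$ be $p_0$ conditioned on this set, as in nested sampling \cite{Skilling}. Then $\rho_s^\pm=\rho$ and $v_s=(1-\rho)/(n\rho)$. Define
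\begin{equation}
g_s=\rho^{-1}\mathbf 1\{i>s\}-\mathbf 1\{i\ge s\},\qquad M_s=\sum_{j=0}^s\rho^{\,j}.
\end{equation}
For $t\le s<N$,
\begin{equation}
p_tg_s=\rho^{s-t}(p_{s+1}-p_s),\qquad \av{g_s^2}_t=\rho^{s-t}\,nv_s .
\end{equation}
In state $t$, the functions $g_s$ with $s\ge t$ have mean zero. They are orthogonal, because each is constant on the support of the later ones. The functions $\psi_t=\sum_{s=t}^{N-1}g_s/(nM_s)$ thus satisfy the conditions for Eq.~(\ref{eq:upper}), which gives
\begin{equation}
\frac VB\le\frac1N\sum_{s=0}^{N-1}\frac1{M_s}\;\longrightarrow\;1-\rho\qquad(N\to\infty).
\end{equation}
This calculation is the classical one for the product-limit estimator with truncated data \cite{LyndenBell,Woodroofe}.

The nested states are limits of linear interpolations. Take
\begin{equation}
H_\lambda(i)=-\ln p_0(i)+\lambda\,\kappa^{2(N-i)-1},
\end{equation}
with $\lambda_0=0$ and $\lambda_s=\kappa^{2(s-N)}$ for $s\ge1$. As $\kappa\to\infty$, the added energy $\kappa^{2(s-i)-1}$ diverges for $i<s$ and vanishes for $i\ge s$.

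\emph{Sliding windows.} Let $p_s$ be uniform on the interval $[s\delta,s\delta+1]$, with $1/2\le\delta<1$. These states are limits of shifted copies of a convex potential with steep walls, which form monotone sequences. Here $\Omega_s=n(1-\delta)/2$ and $\rho_s^\pm=(1-\delta)/(1+\delta)$. Only adjacent states overlap, so the resistances are in series and $R=N/\Omega_0$. Hence $V/B\to1/\delta$ as $N\to\infty$. The choice $\delta=\max\{1/2,(1-\rho)/(1+\rho)\}$ gives the upper constant. This completes the proof of Theorem~\ref{thm:main}.

\section{Results}

In the uncorrelated setup of Ref.~\cite{RG}, each step uses only half of the points of each of its states, and the variance is $2B$. For a monotone sequence with overlap odds at most $\rho$, no form of reuse can reduce this variance by more than the factor
\begin{equation}
\frac{2}{1-\rho},
\end{equation}
and long nested sequences approach this factor.

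At moderate overlap, the range in Eq.~(\ref{eq:main}) is narrow. For equal sample sizes $n$ and $\Omega_s/n\le0.1$, the best variance lies between $8B/9$ and $5B/4$. For $\Omega_s/n\le0.2$, it lies between $3B/4$ and $5B/3$. Neither statement requires any evaluation of non-adjacent Hamiltonians. If a few steps have a large overlap, Eq.~(\ref{eq:local}) can be used instead.

The lower bound also covers sequences whose end states are not sampled, as in Ref.~\cite{RG}. Equation~(\ref{eq:Lambda}) involves only interior states, so we may let $n_0$ and $n_N$ decrease to zero. By Eq.~(\ref{eq:V}), $v_0$ then increases to the variance $\Var_1(p_0/p_1)/n_1$ of the Zwanzig formula, and likewise for the last step.

Monotonicity cannot be dropped. If the states alternate between two different densities, with equal sample sizes and odd $N$, then $B=Nv_0$, whereas $V=2v_0/(N+1)$. The ratio $V/B$ tends to zero at fixed overlap.

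\section{Discussion and Conclusion}

For independent sample points and monotone sequences, we have determined the exact range of the best large-sample variance relative to the conventional error estimate. The limit on reuse applies to all estimators based on energy differences, in any dimension and for any number of states. It supports, for this whole class, the numerical finding of Ref.~\cite{RG} that the choice of the sampled states matters more than the estimator. The cVI of that work lie outside the class. With one sampled state, their density is proportional to $|p_0-p_N|$, the optimal choice of Chen and Shao \cite{ChenShao}, which is not ordered between the end states.

Theorem~\ref{thm:length} complements the analysis of step-wise estimators by thermodynamic length \cite{Crooks,Shenfeld}, and that of parallel tempering by a related length \cite{Syed}. Its lower bound holds for every placement of states and every form of reuse. On a long monotone path, a gain beyond a constant factor requires a different path.

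Several questions remain. The constants in Theorem~\ref{thm:length} are not claimed to be optimal. For BAR with shared sample points, we have only bracketed the worst-case ratio $V_{\rm BAR}/V$: it is at least $1/(1-\rho)$, and larger than this by at most the factor $\min\{2,(1+\rho)/(1-\rho)\}$. Finally, soft-core paths are generally not monotone, and time-correlated sample points are not covered.

\section{Appendix A: Proof of Lemma 2}

Set $y_*=b/m$, $z_*=a/m$ and $d_*=1+ay_*$. The denominator of $\tau$ is positive and equals
\begin{equation}
d(y,z)=d_*-m(y-y_*)(z-z_*).
\label{eq:d}
\end{equation}
Moreover,
\begin{equation}
z\tau-z=m\,(y-y_*)\,\frac{z^2}{d(y,z)} .
\label{eq:diff}
\end{equation}
For fixed $y$, the ratio $z/d(y,z)$ grows with $z$, and so does $z^2/d(y,z)$. We prove Eq.~(\ref{eq:key1}) in two cases.

\emph{Case 1: $z\le z_*$ wherever $y>y_*$.} If $y\le y_*$ everywhere, Eq.~(\ref{eq:diff}) gives the claim. Otherwise, let $z_1\le z_*$ be the supremum of $z$ on the set $\{y>y_*\}$. Outside this set, $z\ge z_1$. Therefore, everywhere,
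\begin{equation}
\frac{(y-y_*)z^2}{d(y,z)}\le\frac{(y-y_*)z_1^2}{d(y,z_1)}\le\frac{(y-y_*)z_1^2}{d_*}.
\end{equation}
The second inequality holds because, by Eq.~(\ref{eq:d}), $d(y,z_1)-d_*$ is a nonnegative multiple of $y-y_*$. Averaging and using $\bar y\le y_*$ gives Eq.~(\ref{eq:key1}).

\emph{Case 2: $y>y_*$ and $z>z_*$ at some point.} As $y$ and $z$ are oppositely ordered, no point has both $y<y_*$ and $z<z_*$. Thus $\mu=\sup\,(y-y_*)(z-z_*)>0$ is approached at points whose values satisfy $y_1>y_*$ and $z_1>z_*$. For any such point, $(y-y_1)(z-z_1)\le0$ everywhere. Averaging gives
\begin{equation}
\begin{split}
\av{yz}&\le\bar y\bar z-(y_1-\bar y)(z_1-\bar z)\\
&\le y_*\bar z-(y_1-y_*)(z_1-z_*),
\end{split}
\end{equation}
and hence $\av{yz}\le y_*\bar z-\mu$. With $a\ge m\bar z$,
\begin{equation}
\av{z(1+ay)}\le d_*\bar z-a\mu\le\bar z\,(d_*-m\mu)=\bar z\inf d .
\end{equation}
The left side is positive, so $\inf d>0$, and Eq.~(\ref{eq:key1}) follows.

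To prove Eq.~(\ref{eq:key2}), write
\begin{equation}
\tau(y,z)=\frac1{1+z(u-1)},\qquad u=\frac{(1+b)(1-y)}{1+ay},
\label{eq:u}
\end{equation}
where $u$ is positive and increasing. Since $\tau\le1+z\tau$, the average $\av\tau$ is finite. We first show that
\begin{equation}
\av{(z-\bar z)\,\tau(y,z)}\le0 .
\label{eq:cov}
\end{equation}
If $\av\tau\ge1$, this follows from Eq.~(\ref{eq:key1}). If $\av\tau<1$, then $\tau<\av\tau$ holds exactly where $z(u-1)$ exceeds a positive constant. Once this holds at some $\xi$, it holds at all larger $\xi$. There is thus a constant $z_2$ with $(z-z_2)(\tau-\av\tau)\le0$ everywhere, and averaging gives Eq.~(\ref{eq:cov}).

Finally, Eq.~(\ref{eq:u}) implies
\begin{equation}
z\,\tau(y,z)-\bar z\,\tau(y,\bar z)=(z-\bar z)\,\tau(y,z)\,\tau(y,\bar z).
\end{equation}
The function $\tilde G=\tau(y,\bar z)\,G$ is bounded, nonnegative and decreasing. Let $g\ge0$ be its infimum on $\{z\le\bar z\}$. Then $(z-\bar z)(\tilde G-g)\le0$ everywhere, and
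\begin{equation}
\av{(z-\bar z)\,\tau(y,z)\,\tilde G}\le g\,\av{(z-\bar z)\,\tau(y,z)}\le0 .
\end{equation}
This is Eq.~(\ref{eq:key2}). \qed

\end{document}
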